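# How Accurate Must a Learned Matching Transformation Be? Sharp Thresholds for Gaussian and Bootstrap Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bias-corrected nearest neighbor matching on a covariate transformation that may be learned from the whole sample, outcomes included. We assume $m\ge2$ covariates with positive Lipschitz group densities on a convex body, nondegenerate sub-Gaussian errors, sufficiently accurate regression estimators, and $\log^4n\le M\le n^{1/4-\gamma}$ matches. The learned map differs from the identity by a function that is at most $\delta$ in size, $\frac12$-Lipschitz, and bounded in the Hölder norm of order $s\ge1$. We prove that the efficient Gaussian limit and the multiplier bootstrap are valid for every such learning rule if and only if
$$\sqrt n\,\min\Big\{\delta\,(n/M)^{1/m},\ \delta^{1-1/s},\ (nM)^{-\frac{s-1}{m+s-1}}\Big\}\to0 .$$
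Thus either no accuracy is needed, or accuracy better than $n^{-1/2}$ is needed. For $m\ge4$, our construction also shows that the bounds of Shi, Bhattacharjee, Balasubramanian and Polonik for general estimated transformations fail when the transformation uses the outcomes.

## 1. Introduction

Matching estimators of the Average Treatment Effect (ATE) compare each unit with the $M$ closest units that received the other treatment. Closeness is usually measured after the covariates have been transformed, and the transformation is often fitted to the same data. One would like to know when this preliminary step can be ignored in forming confidence intervals.

For a fixed metric, the theory begins with Abadie and Imbens (2006, 2011), and Lin et al. (2023) proved efficiency for diverging $M$. Chen and Han (2024) and Viel et al. (2025) give recent refinements. Estimated propensity scores, which do not involve the outcomes, are treated by Abadie and Imbens (2016) and He and Han (2023). Cattaneo et al. (2023) analyzed matching on ranks and proposed a framework in which a map $\phi$ is replaced by a generic estimator $\hat\phi$ computed from the full sample. Within that framework, Shi, Bhattacharjee, Balasubramanian and Polonik (2024), cited below as [SBBP], stated non-asymptotic Gaussian and bootstrap bounds in terms of $\|\hat\phi-\phi\|_\infty$.

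Our objective is to determine how far the dependence of such bounds on $\hat\phi$ can be improved. We work in the setting of the abstract, detailed in Section 4. Write $h=(M/n)^{1/m}$ for the matching radius. If one knows only that $\|\hat\phi-\phi\|_\infty\le\delta$, Theorem 5.1 shows that the worst-case cost in Kolmogorov distance has order
$$\min\{1,\ \sqrt n\,\delta/h\},$$
up to an additive $n^{-1/2}\log^2n$. The corresponding term in [SBBP, Theorem 5.2] is $(\delta/h^3)^{m/2}$. That term asks for more accuracy than necessary when $m=2,3$. When $m\ge4$ it asks for too little: Corollary 5.2 gives an example in which their bound tends to zero while the Kolmogorov distance tends to one.

We then ask whether smoothness of $\hat\phi$ helps, and find an all-or-nothing answer. If $M\gg n^{(m+1-s)/(2s-2)}$, every rule in our Hölder class of order $s>1$ is harmless, even an inconsistent rule designed to inflate the estimate. If $M$ is at most of this order, the required accuracy is polynomially better than $n^{-1/2}$. For polylogarithmic $M$ the transition occurs at $s=m+1$. Theorem 6.1 shows that the multiplier bootstrap has the same threshold.

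The danger of choosing matches after seeing outcomes is well recognized. Rubin (2007) argues for outcome-free design, and Parikh et al. (2022) learn their metric on a separate sample. Morucci and Rudin (2020) compute, for a given data set, the range of estimates over matchings of comparable quality. We know of no earlier necessary and sufficient condition in terms of accuracy, smoothness and the number of matches. Our lower bound adapts the disjoint-bump method for empirical processes indexed by smooth sets (Dudley, 1982, following Bakhvalov), and our upper bound uses chaining. The main new ingredient is a geometric bound on the matches that a small deformation can change.

## 2. Notation

- $B(x,r)$ is a closed Euclidean ball, $\lambda$ is Lebesgue measure, $\mathrm{id}$ is the identity on $\mathbb R^m$, and $\mathsf d_K$ is the Kolmogorov distance.
- For $s=k+\alpha$, with $k$ an integer and $0<\alpha\le1$, $\|\psi\|_{C^s}$ is the maximum of the sup norms of the derivatives of order at most $k$ and the $\alpha$-Hölder constants of those of order $k$. Thus $s=1$ means Lipschitz.
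- The constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on the law of the data and on the fixed parameters $m,s,L,\gamma$. They never depend on $n$, $M$ or $\delta$. Throughout, $n$ exceeds such a constant.
- A bound holds *with high probability* (w.h.p.) if, for every $q$, its constants can be chosen so that it fails with probability $O(n^{-q})$. This notion permits union bounds over polynomially many events.
- We put $h=(M/n)^{1/m}$ and $v_n=(h+M^{-1}\log n)^{1/2}$.

## 3. Matching on a Learned Transformation

Let $(X_i,D_i,Y_i)$, $i\le n$, be i.i.d. copies of $(X,D,Y)\in\mathbb X\times\{0,1\}\times\mathbb R$. Put $\mu_\omega(x)=\mathbb E(Y\mid X=x,D=\omega)$ and $\varepsilon_i=Y_i-\mu_{D_i}(X_i)$. The target is $\tau=\mathbb E[\mu_1(X)-\mu_0(X)]$, which is the ATE under unconfoundedness.

For $\phi:\mathbb R^m\to\mathbb R^m$, let $d_\phi(x,y)=|\phi(x)-\phi(y)|$. Let $J_\phi(j)$ consist of the $M$ units of the opposite group that are closest to $X_j$ in $d_\phi$, with ties broken arbitrarily. (It is empty if that group has fewer than $M$ units.) Set $K_\phi(i)=\#\{j:i\in J_\phi(j)\}$. Given regression estimators $\hat\mu_\omega$, the bias-corrected estimator is
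$$\hat\tau(\phi)=\frac1n\sum_i(\hat\mu_1-\hat\mu_0)(X_i)+\frac1n\sum_i(2D_i-1)\Big(1+\frac{K_\phi(i)}M\Big)\big(Y_i-\hat\mu_{D_i}(X_i)\big).$$
A regression fitted on transformed covariates is regarded here as a function of $x$. Replacing $\hat\mu_\omega$ by $\mu_\omega$ gives the main term $E_n(\phi)$. Replacing it by zero gives the uncorrected estimator $\hat\tau^{\rm raw}(\phi)$.

We take the population transformation to be $\mathrm{id}$. An injective population transformation reduces to this case by treating its value as the covariate.

## 4. Assumptions

**Assumption set A** (Design).

1. $m\ge2$, and $\mathbb X\subset\mathbb R^m$ is compact and convex with nonempty interior.
2. $X$ has a density $g$. The functions $f_\omega(x)=g(x)\mathbb P(D=\omega\mid X=x)$, $\omega=0,1$, are Lipschitz and bounded away from zero on $\mathbb X$.
3. $\log^4n\le M\le n^{1/4-\gamma}$ for a fixed $\gamma\in(0,1/4)$.

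**Assumption set B** (Outcomes).

1. $\mu_0$ and $\mu_1$ are continuous on $\mathbb X$.
2. Given $(X,D)$, the error is sub-Gaussian with a uniformly bounded parameter. Its conditional variance $\sigma_D^2(X)$ is bounded away from zero.

**Assumption C** (Regression estimators). The errors $e_\omega=\hat\mu_\omega-\mu_\omega$ satisfy $\|e_\omega\|_\infty=o_P(1)$ and, for every fixed $A$,
$$\sup_{x,y\in\mathbb X,\ |x-y|\le Ah}|e_\omega(x)-e_\omega(y)|=o_P(n^{-1/2}).$$

**Remark 4.1.** Assumption C is used only to pass from $E_n$ to $\hat\tau$ and its bootstrap. By Taylor's formula, it follows from Assumptions B.3–B.4 of [SBBP] whenever their bias term $B_2$ tends to zero. For comparison with A.3, their bounds can tend to zero only if $\log n\lesssim M=o(n^{9/80})$.

Fix $L>0$. For $0<\delta\le1$ and $s\ge1$, define
$$\Phi_0(\delta)=\{\phi:\|\phi-\mathrm{id}\|_\infty\le\delta\},\qquad \mathcal L=\{\phi:\operatorname{Lip}(\phi-\mathrm{id})\le\tfrac12\},$$
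$$\Phi_s(\delta)=\{\phi\in\Phi_0(\delta)\cap\mathcal L:\|\phi-\mathrm{id}\|_{C^s}\le L\}.$$
Each $\phi\in\mathcal L$ is a bijection of $\mathbb R^m$ with $\frac12|x-y|\le d_\phi(x,y)\le\frac32|x-y|$. A *rule in $\Phi$* is a measurable choice of $\hat\phi\in\Phi$ based on the whole sample.

## 5. Main results

The efficient variance is
$$\sigma^2=\operatorname{Var}\big(\mu_1(X)-\mu_0(X)\big)+\sum_{\omega=0,1}\mathbb E\frac{\sigma_\omega^2(X)}{\mathbb P(D=\omega\mid X)}.$$
We compare the Gaussian approximation error for the known transformation with its worst case over rules:
$$b_n=\mathsf d_K\big(\sqrt n(E_n(\mathrm{id})-\tau),\mathcal N(0,\sigma^2)\big),$$
$$\mathcal K_n(s,\delta)=\sup_{\text{rules }\hat\phi\text{ in }\Phi_s(\delta)}\mathsf d_K\big(\sqrt n(E_n(\hat\phi)-\tau),\mathcal N(0,\sigma^2)\big).$$
For $s\ge1$ put
$$\rho_n=\sqrt n\,\min\Big\{\frac\delta h,\ \delta^{1-1/s},\ (nM)^{-\frac{s-1}{m+s-1}}\Big\}.\tag{5.1}$$
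Let $\eta_n=n^{-1/2}\log^2n$ if the first or second entry attains this minimum, and $\eta_n=v_n^{1/4}$ otherwise. In both cases $\eta_n\to0$. For $s=0$, define $\rho_n$ and $\eta_n$ as for $s=1$.

### 5.1. The threshold

**Theorem 5.1** (Worst-case Gaussian approximation). *Let Assumptions A and B hold, and let $s\in\{0\}\cup[1,\infty)$ and $0<\delta\le1$. Then $b_n\lesssim v_n\sqrt{\log n}\to0$, and*
$$c\,\big(b_n+\min\{\rho_n,1\}\big)-\frac{C\log^2n}{\sqrt n}\ \le\ \mathcal K_n(s,\delta)\ \le\ b_n+C(\rho_n+\eta_n).$$
*In particular, $\mathcal K_n\to0$ if and only if $\rho_n\to0$. Moreover, $\mathcal K_n\to1$ if $\rho_n\to\infty$.*

The theorem follows from two results on how far a transformation can move the estimate.

**Theorem 5.2** (Lower bound). *Let Assumptions A and B hold, with $s\ge1$ and $\rho_n\ge n^{-1/2}\log^2n$. There is a rule $\hat\phi$ in $\Phi_s(\delta)$ such that, w.h.p.,*
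$$\sqrt n\,\big(E_n(\hat\phi)-E_n(\mathrm{id})\big)\gtrsim\min\{\rho_n,n^\gamma\}.$$
*Every value of this rule is a $C^\infty$ diffeomorphism that maps $\mathbb X$ onto itself and satisfies $\operatorname{Lip}(\hat\phi-\mathrm{id})\le n^{-1/4}$.*

The rule is explicit. It tries a fixed list of small, disjointly supported stretches, one at a time, and keeps those that increase $\hat\tau^{\rm raw}$.

**Theorem 5.3** (Upper bound). *Let Assumptions A and B hold, with $s\in\{0\}\cup[1,\infty)$ and $\rho_n\le1$. Then, w.h.p.,*
$$\sup_{\phi\in\Phi_s(\delta)}\sqrt n\,|E_n(\phi)-E_n(\mathrm{id})|\lesssim\rho_n+\eta_n.$$

Solving $\rho_n\to0$ for $M$ and $\delta$ gives the following.

**Corollary 5.1** (All or nothing). *Let Assumptions A and B hold. For $s>1$, put $M_s=n^{(m+1-s)/(2s-2)}$.*

1. *If $M/M_s\to\infty$, which is automatic for $s\ge m+1$, then $\mathcal K_n(s,1)\to0$.*
2. *If $M=O(M_s)$, then $\mathcal K_n(s,\delta)\to0$ if and only if*
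$$\delta=o\big(n^{-1/2}\max\{h,\ n^{-1/(2s-2)}\}\big).$$

*For $s\in\{0,1\}$, the necessary and sufficient condition is $\delta=o(n^{-1/2}h)$.*

For instance, when $M\asymp n^b$ with $0<b<1/4$, the first case occurs exactly for $s>1+m/(1+2b)$.

### 5.2. Comparison with existing bounds

**Corollary 5.2** (A counterexample). *Let $m\ge4$ and $M=\lceil\log^4n\rceil$. Let $X$, $D$ and $Y=Y(0)=Y(1)$ be independent and uniform on $[0,1]^m$, $\{0,1\}$ and $\{-1,1\}$, respectively. Take $\phi=\mathrm{id}$ and $\hat\mu_0=\hat\mu_1=0$. There is a rule with $\|\hat\phi-\mathrm{id}\|_\infty=o(n^{-1/2})$, uniformly over all samples, for which the hypotheses of [SBBP, Theorem 5.2] hold and the bound stated there tends to zero, whereas*
$$\mathsf d_K\big(\sqrt n(\hat\tau(\hat\phi)-\tau),\mathcal N(0,\sigma^2)\big)\to1.$$

The step affected is the bound on $\Delta E_{\phi,n}$ in [SBBP, Lemma B.2]. Its proof treats the errors as conditionally centered given $K_{\hat\phi}$, which is not justified when $\hat\phi$ uses the outcomes. Since our rule has error $o(n^{-1/2})$, it also satisfies the equicontinuity condition of Cattaneo et al. (2023) recalled in [SBBP, Section 5.2].

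The example does not concern ranks, which ignore the outcomes. Smooth rules that ignore the outcomes need no accuracy at all.

**Proposition 5.1.** *Let Assumptions A and B hold, and let $s>1$. If a rule $\hat\phi$ in $\Phi_s(1)$ depends only on $(X_i,D_i)_{i\le n}$, then*
$$\mathsf d_K\big(\sqrt n(E_n(\hat\phi)-\tau),\mathcal N(0,\sigma^2)\big)\lesssim\big(v_n+h^{\min\{s-1,1\}}\big)\sqrt{\log n}\to0.$$

**Remark 5.1** (Scope). Our necessary conditions concern the worst rule in a class, and a particular algorithm may do better. We do not treat $m=1$, dimension-reducing maps, vanishing overlap, or $M$ outside A.3. The remainder $v_n^{1/4}$ is not claimed to be sharp.

## 6. Bootstrap Approximation

Given the data, the centered and scaled multiplier bootstrap statistic of [SBBP, Section 6] has law $\mathcal N(0,\hat\sigma^2)$. Here $\hat\sigma^2$ is the empirical variance of $(\hat\mu_1-\hat\mu_0)(X_i)$ plus
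$$\frac1n\sum_i\Big(1+\frac{K_{\hat\phi}(i)}M\Big)^2\big(Y_i-\hat\mu_{D_i}(X_i)\big)^2.$$
We call the bootstrap *consistent* if the Kolmogorov distance between this conditional law and the law of $\sqrt n(\hat\tau(\hat\phi)-\tau)$ tends to zero in probability.

**Theorem 6.1.** *Let Assumptions A, B and C hold, with $s\in\{0\}\cup[1,\infty)$ and $\delta=\delta_n\in(0,1]$. The following are equivalent:*

1. *$\rho_n\to0$.*
2. *$\sqrt n(\hat\tau(\hat\phi)-\tau)\Rightarrow\mathcal N(0,\sigma^2)$ for every sequence of rules in $\Phi_s(\delta_n)$.*
3. *The bootstrap is consistent for every such sequence.*

*If $\rho_n\to\infty$, there is a sequence of rules for which the bootstrap Kolmogorov distance tends to one in probability. For these rules, the coverage of $\hat\tau(\hat\phi)\pm z\hat\sigma/\sqrt n$ tends to zero for every fixed $z$.*

The last assertion applies to the example of Corollary 5.2. The second bound of [SBBP, Theorem 6.1] tends to zero there, so it fails as well.

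## 7. Near-ties and fragile matches

We prove the high-probability statements for a sample of Poisson size with mean $n$, keeping $n$ in all normalizations. The size equals $n$ with probability $\gtrsim n^{-1/2}$, so these statements transfer to the original sample. The covariates of the two groups now form independent Poisson processes $N_0,N_1$ with intensities $nf_0,nf_1$. We call $(X_i,D_i)_i$ the *design*. Note that
$$\sqrt n\big(E_n(\phi)-E_n(\mathrm{id})\big)=\frac{S(\phi)-S(\mathrm{id})}{M\sqrt n},\qquad S(\phi)=\sum_i(2D_i-1)K_\phi(i)\varepsilon_i.\tag{7.1}$$

### 7.1. Localization

Fix a small constant $a>0$ and a large constant $A\ge\sqrt m$. Let $\mathcal G$ be the event that there are at most $2n$ units, at most $Cnh$ of them lie within $2Ah$ of $\partial\mathbb X$, and, for all $z\in\mathbb X$ and both $\omega$,
$$N_\omega(B(z,2ah))<M<N_\omega(B(z,Ah/4)),\qquad N_\omega(B(z,Ah))\le CM.$$
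Convexity, Assumption A and the inequalities (T1) and (T3) of Appendix A show that $\mathcal G$ holds w.h.p., with $a,A,C$ independent of $q$.

Call the units of one group *donors* and those of the other *queries*. Either assignment is allowed. For $z\in\mathbb X$, let $I(z)$ be the set of donors in $B(z,Ah)$. A *$\phi$-match set* of $z$ is a set of $M$ elements of $I(z)$ with the smallest values of $d_\phi(\cdot,z)$. Let $R^i_\phi(z)$ be the $M$th smallest of these values over $I(z)\setminus\{i\}$, or $\infty$ if there are too few.

On $\mathcal G$, for every $\phi\in\mathcal L\cup\Phi_0(h/8)$, the $M+1$ nearest donors of $z$ in $d_\phi$ lie in $I(z)$. The local definitions then agree with the global ones, and $K_\phi(i)\lesssim M$. For $\phi\in\mathcal L$ we also have $ah\le R_\phi^i(z)\le3Ah/8$.

### 7.2. Which matches can change

**Definition 7.1.** Let $\phi\in\mathcal L$ and $\kappa>0$.

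- A donor $i\in I(z)$ is a *$(\phi,\kappa)$-near-tie* at $z$ if $|d_\phi(X_i,z)-R_\phi^i(z)|\le\kappa h$. Let $V_{\phi,\kappa}(z)$ count these donors.
- A donor $i$ is *$(\phi,\kappa)$-fragile* at $z$ if it lies in some $\phi'$-match set of $z$ and outside some $\phi''$-match set of $z$. Here $\phi',\phi''\in\mathcal L$, and both $\phi'-\phi$ and $\phi''-\phi$ must be $\kappa$-Lipschitz on $B(z,Ah)$. Let $W_{\phi,\kappa}(z)$ count these donors.

For a given index set $I(z)$, fragility is a closed condition by Arzelà–Ascoli, so $W$ is measurable. Let $F_i$ be the set of $z\in\mathbb X$ at which $i$ is fragile, and let $U_i(\phi,\kappa)$ be the number of queries in $F_i$. On $\mathcal G$,
$$|K_{\phi'}(i)-K_\phi(i)|\le U_i(\phi,\kappa)\tag{7.2}$$
whenever $\phi'\in\mathcal L$ and $\phi'-\phi$ is $\kappa$-Lipschitz on the $Ah$-neighborhood of $\mathbb X$.

**Lemma 7.1.**

(a) *Suppose $i$ lies in a $\phi'$-match set of $z$ and outside a $\phi''$-match set of $z$. If $d_{\phi'}(\cdot,z)$ and $d_{\phi''}(\cdot,z)$ are within $\kappa h$ of $d_\phi(\cdot,z)$ on $I(z)$, then $i$ is a $(\phi,2\kappa)$-near-tie at $z$. In particular, $W_{\phi,\kappa}\le V_{\phi,2A\kappa}$.*

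(b) *If $i$ is $(\phi,\kappa)$-fragile at $z$, there is another donor $k$, also fragile at $z$, such that $\phi(z)$ is within $6A\kappa h$ of the hyperplane bisecting $\phi(X_i)$ and $\phi(X_k)$.*

*Proof.* For (a), we have $d_{\phi'}(X_i,z)\le R_{\phi'}^i(z)$ and $d_{\phi''}(X_i,z)\ge R^i_{\phi''}(z)$. Replacing $\phi'$ or $\phi''$ by $\phi$ changes each side by at most $\kappa h$.

For (b), take $k$ in the $\phi''$-match set but outside the $\phi'$-match set, and put
$$q_\phi=d_\phi(X_i,z)^2-d_\phi(X_k,z)^2=\big\langle\phi(X_i)-\phi(X_k),\ \phi(X_i)+\phi(X_k)-2\phi(z)\big\rangle.$$
Then $q_{\phi'}\le0\le q_{\phi''}$. For each of the three maps, the two factors have norms at most $\frac32|X_i-X_k|$ and $3Ah$. When $\phi$ is replaced by $\phi'$ or $\phi''$, they change by at most $\kappa|X_i-X_k|$ and $2A\kappa h$. Hence $|q_\phi|\le6A\kappa h|X_i-X_k|$. The distance from $\phi(z)$ to the bisector is $|q_\phi|/(2d_\phi(X_i,X_k))\le6A\kappa h$. ∎

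## 8. Road-map for the proofs

There are about $nM$ matched pairs, and a deformation with Lipschitz constant $\kappa$ changes about $nM\kappa$ of them. If the changes can be accepted or rejected separately, (7.1) shows that the normalized estimate moves by about $\sqrt n\,\kappa$.

1. **Lower bound.** We use disjoint stretches of strength $\kappa$ and width $\ell\gtrsim h$. Accuracy requires $\kappa\ell\lesssim\delta$, and smoothness requires $\kappa\lesssim\ell^{s-1}$. Separate control of the changes requires $nM\kappa\ell^m\lesssim1$. The largest feasible $\kappa$ is of the order of the minimum in (5.1).
2. **Upper bound, first two entries.** It suffices to count near-ties.
3. **Upper bound, third entry.** We chain over nets of maps. Fine scales are controlled by counting fragile matches. At coarse scales, $K_\phi(i)/M$ estimates the treatment odds for every smooth $\phi$, because the Jacobian cancels from a density ratio. This is why consistency of $\hat\phi$ is unnecessary.

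## References

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74.

Abadie, A. and Imbens, G. W. (2011). Bias-corrected matching estimators for average treatment effects. *J. Bus. Econom. Statist.* 29.

Abadie, A. and Imbens, G. W. (2016). Matching on the estimated propensity score. *Econometrica* 84.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.

Cattaneo, M. D., Han, F. and Lin, Z. (2023). On Rosenbaum's rank-based matching estimator. arXiv:2312.07683.

Chen, S. and Han, F. (2024). Limit theorems of matching estimators with a fixed number of matches. arXiv:2411.05758.

Dudley, R. M. (1982). Empirical and Poisson processes on classes of sets or functions too large for central limit theorems. *Z. Wahrsch. Verw. Gebiete* 61.

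He, Y. and Han, F. (2023). On propensity score matching with a diverging number of matches. arXiv:2310.14142.

Lin, Z., Ding, P. and Han, F. (2023). Estimation based on nearest neighbor matching: from density ratio to average treatment effect. *Econometrica* 91.

Morucci, M. and Rudin, C. (2020). Matching bounds: how choice of matching algorithm impacts treatment effects estimates and what to do about it. arXiv:2009.02776.

Parikh, H., Rudin, C. and Volfovsky, A. (2022). MALTS: matching after learning to stretch. *J. Mach. Learn. Res.* 23.

Rubin, D. B. (2007). The design versus the analysis of observational studies for causal effects. *Stat. Med.* 26.

[SBBP] Shi, Z., Bhattacharjee, C., Balasubramanian, K. and Polonik, W. (2024). Gaussian and bootstrap approximation for matching-based average treatment effect estimators. arXiv:2412.17181.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

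Viel, S., Truquet, L. and Yamane, I. (2025). Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity. arXiv:2504.21633.

## Appendix A. Intermediate Results

Assumptions A and B are in force. A *cell* $Q$ is a nonempty intersection of $\mathbb X$ with a cube of a fixed grid of side $h$. We use four standard inequalities.

**(T1)** Let $\Pi$ be a Poisson process and $0\le u\le B$ a function with $\mathbb E\sum_{z\in\Pi}u(z)\le\Lambda$. Then $\sum_{z\in\Pi}u(z)\lesssim\Lambda+B\log n$ w.h.p., by Bernstein's inequality. Also, a Poisson variable with mean $\Lambda\le n^{-\gamma/2}$ is $O(1)$ w.h.p., since it is at least $k$ with probability at most $\Lambda^k$.

**(T2)** Suppose $T_Q\in[0,B]$ depends only on the units within $O(h)$ of $Q$. For $t\ge1$, with probability at least $1-Ce^{-t}$,
$$\sum_QT_Q\lesssim\sum_Q\mathbb ET_Q+Bt.$$
To see this, split the cells into $O(1)$ classes of independent variables and apply Bernstein's inequality to each.

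**(T3)** For a deterministic class of sets of bounded VC dimension, w.h.p. every set $E$ in the class satisfies
$$|N_\omega(E)-\mathbb EN_\omega(E)|\lesssim\sqrt{\mathbb EN_\omega(E)\log n}+\log n.$$
This is the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1), applied conditionally on the group size. We use it for ellipsoids, and for preimages of differences of two balls under a fixed map.

**(T4)** Condition on the design, and fix weights $u_i$ and $t\ge1$. By sub-Gaussianity, with probability at least $1-Ce^{-t}$,
$$\Big|\sum_iu_i\varepsilon_i\Big|\lesssim\sqrt t\,\|u\|_2,\qquad\sum_i|u_i\varepsilon_i|\lesssim\|u\|_1+\sqrt t\,\|u\|_2.$$

The first lemma makes the density ratio interpretation of Lin et al. (2023) uniform in $\phi$. Put $r_i=f_{1-D_i}(X_i)/f_{D_i}(X_i)$. Call $\phi\in\mathcal L\cup\Phi_0(h/8)$ *$\theta$-flat* if each $x\in\mathbb X$ admits a matrix $T$ with $\|T-I\|\le\frac12$ and
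$$\big|d_\phi(y,z)-|T(y-z)|\big|\le\theta h\qquad\text{for }y,z\in B(x,2Ah).$$
Maps in $\Phi_s(1)$ with $s>1$ are $O(h^{\min\{s-1,1\}})$-flat, with $T=\nabla\phi(x)$. With $T=I$, one may take $\theta=2\|\phi-\mathrm{id}\|_\infty/h$ or $\theta=4A\operatorname{Lip}(\phi-\mathrm{id})$.

**Lemma A.1.** *W.h.p., for all $\theta\ge0$ and all $\theta$-flat $\phi$,*
$$\frac1n\sum_i\big(K_\phi(i)/M-r_i\big)^2\lesssim v_n^2+\theta^2.$$

*Proof.* On $\mathcal G$ the summands are bounded. We may therefore assume that $\theta$ is small, and the units within $2Ah$ of the boundary contribute $O(h)$.

For any other unit $i$, let $x=X_i$ and $\omega=D_i$, and let $T$ be as above. Define $t\asymp h$ by
$$nf_\omega(x)\lambda(B(0,t))=M|\det T|.$$
As $A$ is large, $4t\le Ah$. For $z\in B(x,Ah)$ and $t/2\le u\le2t$, (T3) and A.2 show that the ellipsoid $\{y:|T(y-z)|\le u\}$ contains
$$M\,(u/t)^m\,\frac{f_{\omega'}(x)}{f_\omega(x)}\,(1+O(v_n))$$
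units of group $\omega'$.

Taking $\omega'=\omega$, we see that the $M$th smallest $d_\phi$-distance from any such $z$ to group $\omega$ is $t(1+O(v_n+\theta))$. The set of queries matched to $i$ thus lies between the sets of queries in the two ellipsoids centered at $x$ with $u=t(1\pm C(v_n+\theta))$. Taking $\omega'=1-\omega$ gives $K_\phi(i)/M=r_i+O(v_n+\theta)$. ∎

**Lemma A.2** (Near-ties). *Fix $\phi\in\mathcal L$ and $0<\kappa\lesssim1$, and write $V=V_{\phi,\kappa}$.*

(a) *$\mathbb EV(z)\lesssim M\kappa$ for every $z\in\mathbb X$.*

(b) *W.h.p., $\sup_zV(z)\lesssim M\kappa+\log n$. If $\kappa\lesssim n^{-1/2+\gamma}$, then w.h.p. $\sup_zV(z)\lesssim1$.*

(c) *If $\kappa\lesssim1/M$, then w.h.p. $\sum_{\text{queries }j}V(X_j)\lesssim nM\kappa+M\log^2n$.*

*Proof.* For every $R$, the set $\{x\in B(z,Ah):|d_\phi(x,z)-R|\le\kappa h\}$ has volume $O(\kappa h^m)$. Since $R_\phi^i(z)$ does not involve donor $i$, Mecke's formula gives (a).

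For (b), we may assume $\kappa\ge1/n$. Each finite $R_\phi^i(z)$ is the $M$th or the $(M+1)$th smallest distance from $z$. The images of the near-ties therefore lie in two spherical shells of radius $O(h)$ and width $2\kappa h$. Rounding centers and radii places every such shell inside one of $n^{O(1)}$ deterministic shells of volume $O(\kappa h^m)$. Each of these contains a Poisson number of donor images with mean $O(M\kappa)$. Now apply (T1), noting that $M\kappa\lesssim n^{-1/4}$ in the second case.

For (c), the sum has mean $O(nM\kappa)$ by (a). By (b) and $\mathcal G$, each cell contributes $O(M\log n)$ w.h.p. Truncate the cell sums at this level and apply (T2) with $t=C\log n$. ∎

**Lemma A.3** (Volumes of fragile regions). *Fix $\phi\in\mathcal L$ and $0<\kappa\le2$. W.h.p., for every cell $Q$ and every donor $i$,*
$$\text{(a)}\quad\int_QW_{\phi,\kappa}\,d\lambda\lesssim h^mM\kappa\log n,\qquad\qquad\text{(b)}\quad n\lambda(F_i)\lesssim M\kappa+\log n.$$

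*Proof.* Work on $\mathcal G$ and put $\zeta=M^{-1}\log n$.

**(a)** If $\kappa\ge\zeta$, use Lemmas 7.1(a) and A.2(b). Otherwise, divide $Q$ into $O(\zeta^{-m})$ pieces of diameter at most $\zeta h$. The functions $d_\phi(X_i,\cdot)$ and $R^i_\phi$ are $\frac32$-Lipschitz on $\mathbb X$. Hence a donor that is fragile somewhere in a piece is a $(\phi,(2A+3)\zeta)$-near-tie at every point of that piece. By Lemma A.2(b), each piece has $O(\log n)$ such donors.

Each pair of these donors determines a slab as in Lemma 7.1(b). The preimage of that slab meets the piece in volume $O(\kappa h(\zeta h)^{m-1})$. Summing over pairs and pieces gives
$$\int_QW_{\phi,\kappa}\,d\lambda\lesssim\zeta^{-m}\cdot\log^2n\cdot\kappa\zeta^{m-1}h^m=h^mM\kappa\log n.$$

**(b)** Put $w=2A(\kappa+\zeta)h$, $\Omega=\phi(\mathbb X)$ and $y_0=\phi(X_i)$. For $y\in\mathbb R^m$, let $R(y)$ be the distance to the $M$th nearest image of a donor other than $i$. By Lemma 7.1(a),
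$$\phi(F_i)\subset F:=\{y\in\Omega:\ \big||y-y_0|-R(y)\big|\le w\}\subset B(y_0,Ch).$$
It suffices to prove $\lambda(F)\lesssim wh^{m-1}$. Let $H$ be a large constant. If $Hw>ah/2$, the bound is immediate. Otherwise we show that $F$ meets each ray from $y_0$ in a set of diameter at most $Hw$, and the bound follows in polar coordinates.

Suppose instead that $y_1=y_0+tu$ and $y_0+t'u$ both belong to $F$, where $|u|=1$, $t\ge0$ and $t'>t+Hw$. Then $t\asymp h$ and $t\ge ah/2\ge Hw$. Since $R$ is $1$-Lipschitz, $r\mapsto r-R(y_0+ru)$ is nondecreasing. So $y_2=y_1+Hwu$ satisfies $R(y_2)\ge t+Hw-w$.

Let $B_1=B(y_1,t+w)$, and let $B_2$ be the open ball with center $y_2$ and radius $t+Hw-w$. The first contains at least $M$ donor images. The second does not contain $y_0$, so it contains fewer than $M$. Thus
$$B_1\setminus B_2\text{ contains more donor images than }B_2\setminus B_1.\tag{A.1}$$
As $B_2$ contains the open ball with center $y_1$ and radius $t-w$,
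$$\lambda(B_1\setminus B_2)\le C_1wh^{m-1}.\tag{A.2}$$

We next bound the other difference from below. A convex body satisfies a uniform interior cone condition. Follow the axis of such a cone at $\phi^{-1}(y_1)$ until its image reaches distance $t$ from $y_1$. Since $\phi$ is a bi-Lipschitz bijection of $\mathbb R^m$, the ball of radius $ct$ about this image point lies in $\Omega$. Hence there is a spherical cap of directions $v$, of fixed size, such that $y_1+rv\in\Omega$ for $t\le r\le(1+c')t$.

Because $m\ge2$, there is a constant $\alpha\in(0,c']$ such that at least half of this cap satisfies $\langle v,u\rangle\ge-1+2\alpha$. For these $v$ and $r\ge t\ge Hw$,
$$|y_1+rv-y_2|\le\big((r+Hw)^2-4\alpha rHw\big)^{1/2}\le r+Hw-\alpha Hw.$$
So $y_1+rv\in\Omega\cap B_2\setminus B_1$ whenever $t+w<r<t+(\alpha H-1)w$. This gives
$$\lambda(\Omega\cap B_2\setminus B_1)\ge c_1(\alpha H-2)wh^{m-1}.\tag{A.3}$$
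The constants $c_1,C_1,\alpha$ do not depend on $H$, and $nwh^{m-1}\ge\log n$. For $H$ large, (A.2), (A.3) and (T3) contradict (A.1). ∎

Let $T_Q(\phi,\kappa)$ be the sum of $W_{\phi,\kappa}$ over the queries in $Q$. Then $\sum_QT_Q=\sum_iU_i$.

**Lemma A.4** (Uniform local counts). *Let $s\ge1+2m/3$ and $0<\kappa\le1$. W.h.p., simultaneously for all $\phi\in\Phi_s(1)$, all donors $i$ and all cells $Q$,*
$$U_i(\phi,\kappa)\lesssim M\kappa+\log n,\qquad T_Q(\phi,\kappa)\lesssim(M^2\kappa+1)\log^2n.$$
*If $\kappa\le n^{-1/2+\gamma}$, both bounds improve to $O(1)$.*

*Proof.* First fix $\phi$, allow $\kappa\le2$, and condition on the donors. By Lemma A.3, $U_i$ is Poisson with mean $O(M\kappa+\log n)$, and $T_Q$ has mean $O(M^2\kappa\log n)$. The summands of $T_Q$ are $O(M\kappa+\log n)$ by Lemma A.2(b). The first two bounds follow from (T1).

If $\kappa\le2n^{-1/2+\gamma}$, the number of queries in $Q$ with $W>0$ has conditional mean $O(n^{-\gamma}\log n)$. This number is $O(1)$ w.h.p., and so is $\sup W$. Thus $T_Q\lesssim1$. Since $F_i$ meets $O(1)$ cells, also $U_i\lesssim1$.

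To obtain uniformity, let $Q^+$ be a ball of radius $3Ah$ centered at a point of $Q$. The count $T_Q$, and the counts $U_i$ with $X_i\in Q$, involve $\phi$ only on $Q^+$. On this ball, $\nabla\phi$ is within $O(h^{s-1})$ of its Taylor polynomial, which has bounded degree and bounded coefficients. Moreover,
$$h^{s-1}\le(M/n)^{2/3}=o(n^{-1/2}).$$
Round the coefficients to precision $1/n$, and choose one member of $\Phi_s(1)$ for each value that occurs. We obtain $n^{O(1)}$ maps such that every $\phi\in\Phi_s(1)$ differs from one of them, say $\tilde\phi$, by a function that is $n^{-1/2}$-Lipschitz on $Q^+$.

The counts for $(\phi,\kappa)$ are then at most those for $(\tilde\phi,\kappa+n^{-1/2})$. Since $M^2\le\sqrt n$, this enlargement affects only constants. A union bound finishes the proof. ∎

## Appendix B. Proofs for Section 5

### B.1. Proof of Theorem 5.2

**Step 1: The stretches.** Put
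$$\bar\kappa=n^{-1/2}\min\{\rho_n,n^\gamma\},\qquad\ell=\max\{8Ah,\ \bar\kappa^{1/(s-1)}\},\qquad p=nM\bar\kappa\ell^m,$$
with $\ell=8Ah$ when $s=1$. By (5.1) and A.3, $\ell\to0$ and
$$\bar\kappa\ell\le8A\delta,\qquad\bar\kappa\ell^{1-s}\le1,\qquad M^2\bar\kappa\le n^{-\gamma},\qquad n\bar\kappa\ge\log^2n,\qquad \frac1n\le p\le1.\tag{B.1}$$
Choose $G\asymp\ell^{-m}$ disjoint balls $B(x_k,4\ell)\subset\mathbb X$. Fix a smooth vector field $\chi$ supported in $B(0,2)$, with $\chi(u)=(u_1,0,\dots,0)$ on $B(0,1)$. Set
$$\psi_k(x)=\kappa\ell\,\chi\big((x-x_k)/\ell\big),\qquad\kappa=c_0\bar\kappa.$$
Any sum of distinct $\psi_k$ has sup norm $O(\kappa\ell)$, Lipschitz constant $O(\kappa)$ and $C^s$ norm $O(\kappa\ell^{1-s})$. For a small constant $c_0$, every map $\phi_{\mathcal S}=\mathrm{id}+\sum_{k\in\mathcal S}\psi_k$ therefore lies in $\Phi_s(\delta)$ and has $\operatorname{Lip}(\phi_{\mathcal S}-\mathrm{id})\le\bar\kappa\le n^{-1/4}$. It is a smooth diffeomorphism that fixes every point outside $\mathbb X$, so it maps $\mathbb X$ onto itself. Our rule is
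$$\hat\phi=\phi_{\hat{\mathcal S}},\qquad\hat{\mathcal S}=\{k:\hat\tau^{\rm raw}(\mathrm{id}+\psi_k)>\hat\tau^{\rm raw}(\mathrm{id})\}.$$

Almost surely, none of the finitely many maps $\phi_{\mathcal S}$ produces ties. Let $\xi_k=K_{\mathrm{id}+\psi_k}-K_{\mathrm{id}}$. A ball of radius $Ah$ meets the support of at most one $\psi_k$. Hence, on $\mathcal G$, the integer vector $\xi_k$ is supported on the units in $B(x_k,3\ell)$, and
$$K_{\phi_{\mathcal S}}-K_{\mathrm{id}}=\sum_{k\in\mathcal S}\xi_k.\tag{B.2}$$

**Step 2: Many stretches change a match.** Take the controls as donors. Let $Z_k$ be the set of $z\in B(x_k,2\ell+Ah)$ whose match sets under $\mathrm{id}$ and $\mathrm{id}+\psi_k$ differ. Put $\Lambda=n\int_{Z_k}f_1\,d\lambda$. We claim that
$$\mathbb E\Lambda\gtrsim p,\qquad\mathbb E\Lambda^2\lesssim p.\tag{B.3}$$

Fix $z\in B(x_k,\ell/2)$. For $|x|\le Ah$, the stretch changes the squared distance between $z+x$ and $z$ to $|x|^2+(2\kappa+\kappa^2)x_1^2$. Write the $M$th Euclidean nearest donor of $z$ as $z+rv$, with $|v|=1$. W.h.p. $ah\le r\le Ah/2$. Given such an $r$, the direction $v$ has density proportional to $f_0(z+rv)$, so $v_1^2\ge3/4$ with probability at least $c$.

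Given the nearest $M$ donors, the others form a Poisson process outside $B(z,r)$. Since $m\ge2$ and $M\kappa\le1$, with conditional probability $\gtrsim M\kappa$ there is a donor $z+r'v'$ with
$$|v'|=1,\qquad(v_1')^2\le1/4,\qquad r<r'\le(1+\kappa/8)r.$$
For small $\kappa$ we have $(1+\kappa/8)^2(1+3\kappa/4)<1+3\kappa/2$. The stretch therefore reverses the order of these two donors, and $z\in Z_k$. Integrating over $z$ proves the first part of (B.3).

For the second part, note that $W_{\mathrm{id},\bar\kappa}\ge1$ on $Z_k$. Lemmas 7.1(a) and A.2(a) give $\mathbb E\Lambda\lesssim p$. Write $\Lambda=\sum_Q\Lambda_Q$ according to cells. We always have $\Lambda_Q\lesssim M$, and by Lemma A.3(a), w.h.p. $\Lambda_Q\le CM^2\bar\kappa\log n\le1$. Each $\Lambda_Q$ is independent of all but $O(1)$ of the others. Thus
$$\operatorname{Var}\Lambda\lesssim\sum_Q\mathbb E\Lambda_Q^2\lesssim\mathbb E\Lambda+n^{-1}\lesssim p.$$
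Since $p\le1$, this proves (B.3).

Let $\mathcal A_k$ be the event that exactly one treated unit lies in $Z_k$. Jensen's inequality under the size-biased law of $\Lambda$ gives
$$\mathbb P(\mathcal A_k)=\mathbb E[\Lambda e^{-\Lambda}]\ge\mathbb E\Lambda\cdot\exp\big(-\mathbb E\Lambda^2/\mathbb E\Lambda\big)\gtrsim p.$$
The events $\mathcal A_k$ depend on disjoint balls, so they are independent. Also $Gp\asymp nM\bar\kappa\ge\log^6n$. By Chernoff's bound, w.h.p. at least $cnM\bar\kappa$ of them occur. On $\mathcal G\cap\mathcal A_k$, exactly one treated unit changes its match set, so $\xi_k\ne0$.

**Step 3: The gain.** Condition on a design in $\mathcal G$, and put $\Gamma_k=\sum_i(2D_i-1)\xi_k(i)\varepsilon_i$. These variables are independent and centered, with $\mathbb E\Gamma_k^2\asymp\|\xi_k\|_2^2$ and $\mathbb E\Gamma_k^4\lesssim\|\xi_k\|_2^4$. Hölder's inequality gives $\mathbb E(\Gamma_k)_+=\frac12\mathbb E|\Gamma_k|\gtrsim\|\xi_k\|_2$. By the Paley–Zygmund inequality, $\mathbb P(\Gamma_k\ge c)\ge c$ whenever $\xi_k\ne0$. Step 2 and Chernoff's bound now give, w.h.p.,
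$$\sum_k(\Gamma_k)_+\gtrsim nM\bar\kappa.$$

The rule keeps $k$ exactly when $\Gamma_k+\Gamma_k'>0$, where $\Gamma'_k=\sum_i(2D_i-1)\xi_k(i)\mu_{D_i}(X_i)$. The entries of $\xi_k$ sum to zero within each group. By uniform continuity of $\mu_\omega$, it follows that $|\Gamma_k'|\le o(1)\|\xi_k\|_1$, uniformly in $k$. Apply Lemmas 7.1(a) and A.2(c) to both groups, using (B.2) with all stretches present. W.h.p.,
$$\sum_k\|\xi_k\|_1\lesssim nM\bar\kappa+M\log^2n\lesssim nM\bar\kappa.$$
Finally, $x\mathbf 1\{x+y>0\}\ge x_+-|y|$ for all real $x,y$. Hence
$$S(\hat\phi)-S(\mathrm{id})\ge\sum_k(\Gamma_k)_+-\sum_k|\Gamma'_k|\gtrsim nM\bar\kappa.$$
Dividing by $M\sqrt n$ proves the theorem. ∎

### B.2. Proof of Theorem 5.3

It suffices to bound the part of $S$ coming from each group, regarded as donors.

**Case 1: The first or second entry attains the minimum in (5.1).** Put $\kappa=\rho_n/\sqrt n\le n^{-1/2}$. For $s\le1$, necessarily $\kappa=\delta/h$.

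If $\kappa=\delta/h$, then $|d_\phi-d_{\mathrm{id}}|\le2\kappa h$. If $s>1$ and $\kappa=\delta^{1-1/s}$, the Landau–Kolmogorov inequality
$$\|\nabla\psi\|_\infty\lesssim\|\psi\|_\infty^{1-1/s}\|\psi\|_{C^s}^{1/s}$$
gives $|d_\phi-d_{\mathrm{id}}|\lesssim\kappa h$ for pairs of points within distance $Ah$.

Let $u_i$ count the queries at which $i$ is an $(\mathrm{id},C\kappa)$-near-tie. On $\mathcal G$, Lemma 7.1(a) gives $|K_\phi(i)-K_{\mathrm{id}}(i)|\le u_i\lesssim M$ for all $\phi\in\Phi_s(\delta)$. By (T4) and Lemma A.2(c), w.h.p.,
$$\sum_iu_i|\varepsilon_i|\lesssim\|u\|_1+\sqrt{M\|u\|_1\log n}\lesssim nM\kappa+M\log^2n.$$
Dividing by $M\sqrt n$ gives the claim.

**Case 2: Only the third entry attains the minimum.** We bound the supremum over all of $\Phi_s(1)$. If $s>m+1$, this class is contained in $\Phi_{m+1}(1)$ after enlarging $L$. For $s=m+1$, the third entry contributes $M^{-1/2}\le v_n$. So it suffices to treat $1<s\le m+1$. Put
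$$\beta=\frac m{s-1},\qquad\kappa_*=(nM)^{-1/(1+\beta)},\qquad N_*=nM\kappa_*=\kappa_*^{-\beta},\qquad\rho_*=\sqrt n\,\kappa_*.$$
The condition $\rho_*\le1$ says that $M\ge n^{(\beta-1)/2}$. By A.3, $1\le\beta<3/2$. In particular $s>2$, $N_*\ge\sqrt n$, and Lemma A.4 applies.

**Step 1: Nets.** Let $\kappa_k=2^{-k}$ for $0\le k\le k_*$, where $\kappa_*\le\kappa_{k_*}<2\kappa_*$. Measure the distance between two maps by the sup norm of the difference of their Jacobians, on a fixed ball containing $\mathbb X$ in its interior. These Jacobians are bounded in $C^{s-1}$. The Kolmogorov–Tikhomirov entropy bound (van der Vaart and Wellner, 1996, Theorem 2.7.1) gives $\kappa_k$-nets $\mathcal F_k\subset\Phi_s(1)$ with
$$\log|\mathcal F_k|\lesssim\kappa_k^{-\beta}\le N_*,\qquad\mathcal F_0=\{\mathrm{id}\}.$$
Assign to each element of $\mathcal F_{k+1}$ a parent in $\mathcal F_k$ within distance $\kappa_k$. Every $\phi$ then has a chain $\phi_{k_*},\dots,\phi_0=\mathrm{id}$, with $\phi_{k_*}$ within $\kappa_{k_*}$ of $\phi$.

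**Step 2: Total fragility.** We show that w.h.p.
$$\sum_iU_i(\phi,\kappa_k)\lesssim nM\kappa_k\qquad\text{for all }k\le k_*\text{ and }\phi\in\mathcal F_k.\tag{B.4}$$
The left side equals $\sum_QT_Q$ and has mean $O(nM\kappa_k)$, by Lemmas 7.1(a) and A.2(a). Let $B_k$ be the uniform bound on $T_Q$ from Lemma A.4. Apply (T2) to $\min\{T_Q,B_k\}$ with $t=CN_*$, which permits a union bound over all the nets.

It remains to check that $B_kN_*\lesssim nM\kappa_k$. If $\kappa_k\le n^{-1/2+\gamma}$, this holds because $B_k\lesssim1$. Otherwise, since $\kappa_*\le n^{-1/2}$,
$$\frac{B_kN_*}{nM\kappa_k}\lesssim\Big(M^2\kappa_*+\frac{\kappa_*}{\kappa_k}\Big)\log^2n\lesssim n^{-\gamma}\log^2n.$$
This proves (B.4).

**Step 3: The links.** Set $a_k=1$ if $\kappa_k\le n^{-1/2+\gamma}$, and $a_k=\log n$ otherwise. By (7.2), (B.4) and Lemma A.4,
$$\|K_{\phi_{k+1}}-K_{\phi_k}\|_2^2\lesssim nM\kappa_k(M\kappa_k+a_k).$$
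By Lemma A.1, the same quantity is $O(nM^2v_n^2)$. There are at most $|\mathcal F_{k+1}|$ links at level $k$. So (T4) gives, w.h.p. for all chains and levels,
$$\frac{|S(\phi_{k+1})-S(\phi_k)|}{M\sqrt n}\lesssim\Big(\min\{v_n,\kappa_k\}+\sqrt{\frac{a_k\kappa_k}M}\Big)\big(\kappa_k^{-\beta/2}+\sqrt{\log n}\big).$$
We sum over $k$, using $\log n\lesssim v_n^{-2/3}$, which follows from A.3. The terms with the last factor $\sqrt{\log n}$ total $O(v_n\log(1/v_n)\sqrt{\log n})=O(v_n^{1/2})$. Next,
$$\sum_k\min\{v_n,\kappa_k\}\,\kappa_k^{-\beta/2}\lesssim v_n^{1-\beta/2}\le v_n^{1/4}.$$
The remaining sum is
$$\sum_k\sqrt{\frac{a_k\kappa_k^{1-\beta}}M}=\rho_*\sum_k\sqrt{a_k}\,\Big(\frac{\kappa_*}{\kappa_k}\Big)^{(\beta-1)/2}.$$
For $\beta>1$ it is $O(\rho_*)$, because $a_k\ne1$ forces $\kappa_*/\kappa_k\le n^{-\gamma}$. For $\beta=1$ it is $O(M^{-1/2}\log^{3/2}n)=O(v_n^{1/3})$.

**Step 4: The end of the chain.** For a given $\phi_{k_*}$, put $u_i=U_i(\phi_{k_*},\kappa_{k_*})$. Then $u_i\lesssim1$ by Lemma A.4, and $\|u\|_1\lesssim N_*$ by (B.4). Apply (T4) with $t=CN_*$ and take a union bound over $\mathcal F_{k_*}$. By (7.2), w.h.p. for every $\phi$ and every way of breaking its ties,
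$$|S(\phi)-S(\phi_{k_*})|\le\sum_iu_i|\varepsilon_i|\lesssim N_*=M\sqrt n\,\rho_*.$$
Together with Step 3, this gives the bound $O(\rho_*+v_n^{1/4})$. ∎

### B.3. Proofs of Proposition 5.1 and Theorem 5.1

We return to the sample of size $n$. For random variables $Z,Z'$ and $t>0$,
$$\mathsf d_K(Z+Z',\mathcal N(0,\sigma^2))\le\mathsf d_K(Z,\mathcal N(0,\sigma^2))+Ct+\mathbb P(|Z'|>t).\tag{B.5}$$
Write $\sqrt n(E_n(\phi)-\tau)$ as
$$\frac1{\sqrt n}\sum_i\big[(\mu_1-\mu_0)(X_i)-\tau+(2D_i-1)(1+r_i)\varepsilon_i\big]+\frac1{\sqrt n}\sum_i(2D_i-1)\Big(\frac{K_\phi(i)}M-r_i\Big)\varepsilon_i.$$
The first sum has i.i.d. centered terms of variance $\sigma^2$, so its Berry–Esseen error is $O(n^{-1/2})$. If $\phi$ is $\theta$-flat and determined by the design, Lemma A.1 and (T4) bound the second term by $C(v_n+\theta)\sqrt{\log n}$ w.h.p. Now (B.5) proves Proposition 5.1. Taking $\phi=\mathrm{id}$ and $\theta=0$ gives the bound on $b_n$.

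The upper bound in Theorem 5.1 is trivial for $\rho_n>1$. For $\rho_n\le1$ it follows from Theorem 5.3 and (B.5).

For the lower bound, the constant rule gives $\mathcal K_n\ge b_n$. This suffices if $\rho_n<n^{-1/2}\log^2n$. Otherwise take the rule of Theorem 5.2, using $s=1$ when $s=0$. It satisfies
$$\mathbb P\big(\sqrt n(E_n(\hat\phi)-\tau)\le0\big)\le\tfrac12-c\min\{\rho_n,1\}+b_n+C/n.$$
Thus $\mathcal K_n\ge c\min\{\rho_n,1\}-b_n-C/n$. Adding $2\mathcal K_n\ge2b_n$ gives the stated bound. If $\rho_n\to\infty$, the same rule gives $\sqrt n(E_n(\hat\phi)-\tau)\to+\infty$ in probability, so $\mathcal K_n\to1$. ∎

### B.4. Proof of Corollary 5.2

Use Theorem 5.2 with $s=1$ and $\delta=M^{1/m}h/\sqrt n=o(n^{-1/2})$. Then $\rho_n=M^{1/m}\to\infty$. Since $\hat\mu_\omega=\mu_\omega=0$, we have $\hat\tau=E_n$, and the Kolmogorov distance tends to one.

Assumption sets C and D of [SBBP] hold with $m'=m$, $\eta=1/2$, $p=1$ and $\gamma_{\phi,l}=1$. Indeed, the densities are constant on the cube, the errors are bounded, and the regression functions are estimated exactly. The rule maps the cube onto itself, and its error is at most $\delta$ on every input, including samples with inserted points.

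Their bound is $C(B_4+B_5+B_6)$. The term $B_4$ tends to zero because $M$ is polylogarithmic. In $B_5$, the limiting modulus of continuity is zero because $\hat\phi-\mathrm{id}$ is uniformly Lipschitz. The other terms of $B_5$ tend to zero because their exponent $k=\lfloor m/2\rfloor+1$ exceeds both $m/2$ and $1$. The terms of $B_6$ that do not involve $\hat\phi$ tend to zero for $M=\lceil\log^4n\rceil$. Its last term is at most
$$\frac nM\Big(\frac{n^2}{M^2}\,\delta^{2m}\Big)^{1/4}=\Big(\frac\delta{h^3}\Big)^{m/2}=M^{-1/2}n^{1-m/4},$$
which tends to zero for $m\ge4$. ∎

## Appendix C. Proof of Theorem 6.1

Call a sequence of rules *regular* if its values are $\theta_n$-flat for a deterministic sequence $\theta_n\to0$. If $s>1$, all sequences in $\Phi_s(\delta_n)$ are regular. The same holds for $s\le1$ when $\rho_n\to0$, since then $\delta_n/h\to0$. The rules of Theorem 5.2 are always regular.

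Rearranging the definitions gives
$$\hat\tau(\hat\phi)-E_n(\hat\phi)=\frac1{nM}\sum_j(2D_j-1)\sum_{i\in J_{\hat\phi}(j)}\big(e_{1-D_j}(X_i)-e_{1-D_j}(X_j)\big).$$
For regular rules, all matched pairs are within distance $Ah$ on $\mathcal G$. By Assumption C, the difference above is $o_P(n^{-1/2})$.

For regular rules we also have $\max_iK_{\hat\phi}(i)\lesssim M$ on $\mathcal G$. Lemma A.1 and the Cauchy–Schwarz inequality give, w.h.p.,
$$\frac1n\sum_i\Big|\Big(1+\frac{K_{\hat\phi}(i)}M\Big)^2-(1+r_i)^2\Big|\,\varepsilon_i^2\lesssim(v_n+\theta_n)\Big(\frac1n\sum_i\varepsilon_i^4\Big)^{1/2}=o_P(1).$$
Together with $\|e_\omega\|_\infty=o_P(1)$ and the law of large numbers, this yields $\hat\sigma^2\to\sigma^2$ in probability.

If $\rho_n\to0$, statements 2 and 3 now follow from Theorem 5.1.

If $\rho_n\not\to0$, pass to a subsequence on which $\rho_n\ge c$, and use the rule of Theorem 5.2 (with $s=1$ if $s=0$). With probability tending to one,
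$$\sqrt n(\hat\tau(\hat\phi)-\tau)\ge\sqrt n(E_n(\mathrm{id})-\tau)+c'.$$
Along this subsequence, $\limsup\mathbb P(\hat\tau(\hat\phi)\le\tau)<1/2$, while the bootstrap law converges to $\mathcal N(0,\sigma^2)$. So statements 2 and 3 both fail.

If $\rho_n\to\infty$, the same rule gives $\sqrt n(\hat\tau(\hat\phi)-\tau)\to+\infty$ and $\hat\sigma\to\sigma$ in probability. This proves the final assertions. ∎
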